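\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\st}{\mathcal{S}}
\newcommand{\tp}{\tilde p}
\newcommand{\tq}{\tilde q}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{\bf Timing Influence in a Mean-Field Voter Model:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An advertiser must influence a fixed number of time-slots before a deadline, in a society of strong-willed and conformist individuals. Saxena, Kumar, Gupta, Sahasrabudhe and Moharir used the mean-field O.D.E.\ of this model to study whether the first or the last slots should be chosen. We give a short proof of their main theorem, in corrected form, for the same O.D.E.\ and under the same assumption that influence favors the advertiser's opinion.

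The proof rests on one identity that compares any two strategies, and it never solves the nonlinear equation. When the advertiser's opinion is the less sticky one, it shows that influencing last is optimal for every horizon. When that opinion is the stickier one, it gives explicit thresholds for short and for long horizons. The original long-horizon clause for this second case is false as printed. We give a counterexample and prove the correct statement.
\end{abstract}

\section{Introduction}

The voter model \cite{CS,HL} describes a population whose members copy one another's binary opinions. Saxena et al.\ \cite{Saxena} study a variant in which an individual sometimes ignores her peers and sometimes conforms to them. An advertiser can override both behaviors in a fixed share of the time-slots, and wants as much support as possible at a deadline. Late influence has little time to wear off, while early influence has time to spread. Theorem~1 of \cite{Saxena} addresses which effect wins.

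The argument in \cite{Saxena} replaces the random process by its mean-field O.D.E. It solves this equation in closed form in three parameter ranges and, in the two nonlinear ranges, expands the solutions for short and for long horizons. An exchange argument then passes from the two extreme strategies to all strategies.

We work with the same O.D.E.\ and replace these steps by one observation. Influence contracts the state towards a fixed point at a constant rate. After this contraction is factored out, a strategy is just an increasing weight function, and the two extreme strategies are the smallest and the largest weight. Taylor's formula for a quadratic then writes the gap between any two strategies as one integral (Lemma~\ref{lem}), and it only remains to find its sign.

Part (iii) of the theorem cannot be proved exactly as printed, because its long-horizon clause is false and its claims of ties need qualification. Section~\ref{sec:I} goes through the original statement clause by clause.

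\subsection{Related Work}

Kumar, Sahasrabudhe and Moharir \cite{Kumar} treated purely strong-willed and purely conformist societies. The mixed model is due to \cite{Saxena}, which contains the only earlier proof of the theorem that we know. Gupta, Moharir and Sahasrabudhe \cite{Gupta} extend the conformist case to sampled opinions and regular graphs, and refer to \cite{Saxena} for the comparison of strategies. Brede, Restocchi and Stein \cite{Brede} ask how the horizon affects whom to influence in a network.

Our two devices are classical in optimal control. Replacing a control by its running integral is the idea of Goh's transformation \cite{Goh}. Comparing convex dynamics with their tangent along a candidate trajectory is the idea of Mangasarian's sufficiency theorem \cite{Mang}. In a similar spirit, Sethi \cite{Sethi} compared advertising policies by an integral identity obtained from Green's theorem. Our contribution is to apply these ideas to the present model. The proofs use no result from any of these papers.

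\subsection{Organization}

Sections~\ref{sec:setting} and~\ref{sec:prelim} give the model and the notation. Section~\ref{sec:main} states the results and compares them with \cite{Saxena}. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conc} lists what remains open.

\section{Setting}\label{sec:setting}

Each of $M$ individuals holds the opinion Yes or No, and $\delta_N(t)$ is the fraction holding No. In each of $T$ slots, a uniformly chosen individual switches from Yes to No with probability $p_t$, or from No to Yes with probability $q_t$. Fix $p,q,\tp,\tq\in[0,1]$. In an \emph{influenced} slot, $(p_t,q_t)=(\tp,\tq)$. In any other slot, which we call \emph{free}, the individual acts as one of three types:
\begin{itemize}
\item[--] Type $S$ (strong-willed): $(p_t,q_t)=(p,q)$.
\item[--] Type $C$ (conformist): $(p_t,q_t)=(p\delta_N,\ q(1-\delta_N))$.
\item[--] Type $R$ (rebel): $(p_t,q_t)=(p(1-\delta_N),\ q\delta_N)$.
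\end{itemize}
In Model I the type is $S$ with probability $\lambda$ and $C$ otherwise. In Model II it is $C$ with probability $\mu$ and $R$ otherwise. Following \cite{Saxena}, we call Yes the stickier opinion when $p<q$.

Fix $0<b<1$, and let $bT$ be an integer. A \emph{strategy} is a set of exactly $bT$ slots to be influenced. This is the convention of Section~3 and of the proofs in \cite{Saxena}.

\section{Preliminaries}\label{sec:prelim}

As in \cite{Saxena}, strategies are evaluated on the O.D.E.\ $M\dot\delta_N=(1-\delta_N)p_t-\delta_Nq_t$, averaged over the types. From now on $\delta_N$ denotes its solution:
\begin{equation}\label{ode}
M\dot\delta_N=\begin{cases}\tp(1-\delta_N)-\tq\,\delta_N&\text{in influenced slots},\\ f(\delta_N)&\text{in free slots}.\end{cases}
\end{equation}
For Model I,
\[
f(x)=\lambda\big(p(1-x)-qx\big)+(1-\lambda)(p-q)\,x(1-x).
\]
The solution stays in $[0,1]$, and $|M\dot\delta_N|\le1$.

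\begin{defi}
A strategy $\st$ is \emph{optimal} if it minimizes the final value $\delta_N^{\st}(T)$ of \eqref{ode}. The strategies $\st_F$ and $\st_L$ influence the first and the last $bT$ slots, respectively.
\end{defi}

\begin{assumption}[Rational Influence]\label{ass}
$\tp<\tq$.
\end{assumption}

Put
\[
\tau=T/M,\qquad k=\tp+\tq,\qquad a=\tp/k\in[0,\tfrac12),\qquad y=\delta_N-a,\qquad y_0=\delta_N(0)-a.
\]
Then $M\dot y=-ky$ in influenced slots. In free slots $M\dot y=F(y)$, where $F(y)=f(a+y)=\alpha+\beta y+\gamma y^2$. The quantity that decides the timing is
\[
H(y)=F(y)-yF'(y)=\alpha-\gamma y^2,
\]
which is, up to a constant factor, the Lie bracket of the two drifts. We write $\kappa=H(y_0)$. For Model I,
\begin{equation}\label{coef}
\gamma=(1-\lambda)(q-p),\qquad \alpha=\lambda h-\gamma\,a(1-a),\qquad\text{where } h=p(1-a)-qa=\frac{p\tq-q\tp}{k}.
\end{equation}
We call the parameters \emph{degenerate} if $\alpha=\gamma y_0=0$.

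\section{Main Results and Discussion}\label{sec:main}

\subsection{Model I: Hybrid $S/C$}\label{sec:I}

If $p<q$ and $h>0$, then $\alpha$ and $\kappa$ are increasing affine functions of $\lambda$. They vanish, respectively, at
\[
\lambda_0=\frac{(q-p)\,a(1-a)}{h+(q-p)\,a(1-a)}
\qquad\text{and}\qquad
\lambda^*=\frac{(q-p)\big(a(1-a)+y_0^2\big)}{h+(q-p)\big(a(1-a)+y_0^2\big)},
\]
and $0\le\lambda_0\le\lambda^*<1$.

\begin{theorem}\label{thm}
Consider \eqref{ode} for Model I under Assumption~\ref{ass}, with exactly $bT$ influenced slots. For degenerate parameters, all strategies perform equally well. For all other parameters, the optimal strategy named below is unique.
\begin{enumerate}
\item If $p=q$, then $\st_L$ is optimal for all $\lambda$ and $T$. The parameters are degenerate exactly when $\lambda p=0$.
\item If $p>q$, then $\st_L$ is optimal for all $\lambda$ and $T$. The parameters are degenerate exactly when $\lambda=\tp=\delta_N(0)=0$.
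\item Let $p<q$. If $h\le0$, then $\st_F$ is optimal for all $\lambda$ and $T$. If $h>0$, the following hold.
\begin{enumerate}
\item For $\lambda\le\lambda_0$, $\st_F$ is optimal for all $T$. For $\lambda>\lambda_0$, $\st_L$ is optimal once $\tau$ exceeds a constant independent of $M$.
\item For $\lambda\ge\lambda^*$, $\st_L$ is optimal for all $T$. For $\lambda<\lambda^*$, $\st_F$ is optimal when $\tau<|\kappa|/2$. As $\tau\to0$,
\begin{equation}\label{exp}
\delta_N^{\st_F}(T)-\delta_N^{\st_L}(T)=k\,b(1-b)\,\kappa\,\tau^2+O(\tau^3),
\end{equation}
so the two strategies tie to leading order exactly at $\lambda=\lambda^*$.
\end{enumerate}
\end{enumerate}
\end{theorem}

For fixed parameters and fixed $\delta_N(0)$, part (iii)(a) settles the regime $T=\omega(M)$ and part (iii)(b) settles $T=o(M)$. The theorem compares with Theorem~1 of \cite{Saxena} as follows.

\paragraph{Parts (i) and (ii).} These contain the original statements. Part (ii) no longer needs $T=o(M)$ or $T=\omega(M)$.

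\paragraph{Part (iii)(a).} The original asserts that $\st_F$ is optimal for all $\lambda\in(0,1]$ when $T=\omega(M)$. By Theorem~\ref{thm}, this is true if and only if $h\le 0$. For a direct counterexample, take $\lambda=1$, $0<p<q$, $\tp=0$, $\tq=1$ and $\delta_N(0)=0$. Then $\st_F$ ends at
\[
c=\frac{p}{p+q}\big(1-e^{-(p+q)(1-b)\tau}\big)>0,
\]
while $\st_L$ ends at $e^{-b\tau}c<c$. The computation in Section~5.3 of \cite{Saxena} also comes out in favor of $\st_L$. It omits the term $a$, and so corresponds to $\tp=0$, where $\lambda_0=0$.

The original also asserts that all strategies tie at $\lambda=0$. If $\tp=0$, this holds in the limit $\tau\to\infty$: we have $f\le0$, so every strategy ends in $[0,e^{-kb\tau}]$. If $\tp>0$, it fails, since the final values of $\st_L$ and $\st_F$ tend to $a>0$ and to $0$.

\paragraph{Part (iii)(b).} For $h>0$ we obtain the original statement, with the tie understood to leading order, as in its proof. When $\tp=0$, our $\lambda^*$ is the threshold found there. If $\lambda^*>0$, then \eqref{exp}, which is uniform in $\lambda$, and continuity also give an exact tie at some $\lambda=\lambda^*+O(\tau)$. For $h\le0$ the threshold is $1$. The tie at $\lambda=1$ then occurs if $h=0$, but not if $h<0$.

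\begin{remark}
Section~2 of \cite{Saxena} speaks of at most $bT$ slots. If $\tp\le\lambda p$ and $\tq\ge q$, the influenced drift is at most $f$ on $[0,1]$. Leaving budget unspent then never helps, so the strategies in Theorem~\ref{thm} remain optimal. Assumption~\ref{ass} alone does not guarantee that influence helps, which is why the number of slots is fixed.
\end{remark}

\subsection{Model II: Hybrid $C/R$}

The method applies to any quadratic drift. For Model II,
\[
f(x)=\mu(p-q)\,x(1-x)+(1-\mu)\big(p(1-x)^2-qx^2\big),\qquad \alpha=f(a),\qquad \gamma=(2\mu-1)(q-p).
\]

\begin{proposition}\label{prop}
Consider \eqref{ode} for Model II under Assumption~\ref{ass}, with exactly $bT$ influenced slots. For all $T$, $\st_L$ is optimal if $\alpha\ge0\ge\gamma$, and $\st_F$ is optimal if $\alpha\le0\le\gamma$. The expansion \eqref{exp} holds as $\tau\to0$. If $p,q>0$ and $\mu<1$, then as $\tau\to\infty$ the left side of \eqref{exp} has a limit with the sign of $\alpha$.
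\end{proposition}

This compares $\st_F$ with $\st_L$ in the two regimes of Theorem~2 of \cite{Saxena}, whose proof is omitted there. Our conditions differ from the printed ones, which we do not claim.

\section{Proofs}\label{sec:proofs}

\subsection{Comparing Two Strategies}

Let $n(t)$ be the amount of influenced time up to $t$, and put $w=e^{kn(t)/M}$. The product $wy$ is constant during influenced slots. We therefore delete these slots and use a clock $s\in[0,\sigma]$, $\sigma=(1-b)\tau$, that advances by $1/M$ during each free slot. Let $W=e^{kb\tau}$. On this clock, $wy$ is continuous, runs from $y_0$ to $W(\delta_N(T)-a)$, and satisfies
\[
(wy)'=wF(y)
\]
inside each free slot. The weight $w(s)$ is a nondecreasing step function with $1\le w\le W$, and different strategies have weights that differ on an interval. Moreover,
\[
w\equiv1\ \text{ for }\st_L,\qquad w\equiv W\ \text{ for }\st_F.
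\]

\begin{lemma}\label{lem}
Let $\st$ and $\bar\st$ be strategies with weights $w,\bar w$ and trajectories $y,\bar y$. Put $E(s)=\exp\int_s^\sigma F'(\bar y(u))\,du$. Then
\begin{equation}\label{id}
W\big(\delta_N^{\st}(T)-\delta_N^{\bar\st}(T)\big)=\int_0^\sigma E\,\big[(w-\bar w)H(\bar y)+\gamma\,w\,(y-\bar y)^2\big]\,ds.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta=wy-\bar w\bar y$. Since $F(y)=F(\bar y)+F'(\bar y)(y-\bar y)+\gamma(y-\bar y)^2$ and $w(y-\bar y)=\Delta-(w-\bar w)\bar y$,
\[
\Delta'=wF(y)-\bar wF(\bar y)=F'(\bar y)\,\Delta+(w-\bar w)H(\bar y)+\gamma\,w\,(y-\bar y)^2.
\]
Multiply by $E$ and integrate, using $\Delta(0)=0$ and $E(\sigma)=1$.
\end{proof}

For degenerate parameters all strategies tie: either $\alpha=\gamma=0$ and \eqref{id} vanishes, or $\alpha=y_0=0$ and $y\equiv0$. In Sections~\ref{sec:12} and~\ref{sec:3} we prove optimality for the remaining parameters. For these,
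\begin{equation}\label{nonzero}
\text{if }\alpha\gamma\le0,\text{ then $H$ never vanishes along a trajectory.}
\end{equation}
Indeed, $|H(y)|=|\alpha|+|\gamma|y^2$. If $\alpha=0$, then $\gamma y_0\ne0$, and $y$ never reaches $0$ because $0$ is an equilibrium of both drifts.

\subsection{Proof of Theorem~\ref{thm}(i) and (ii)}\label{sec:12}

Let $p\ge q$. Then $h\ge p(1-2a)\ge0$, so \eqref{coef} gives $\alpha\ge0\ge\gamma$, as well as the stated lists of degenerate parameters. By \eqref{nonzero}, $H>0$ along every trajectory. Apply \eqref{id} with $\st=\st_L$ and any $\bar\st\neq\st_L$. Both terms of the integrand are nonpositive, and the first is negative wherever $\bar w>1$. Hence $\st_L$ is strictly better than $\bar\st$. \qed

\subsection{Proof of Theorem~\ref{thm}(iii)}\label{sec:3}

Let $p<q$, so that $0\le\gamma\le1$. The square term in \eqref{id} is now nonnegative. Hence $\bar\st$ is the unique optimum as soon as
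\begin{equation}\label{suff}
\int_0^\sigma E\,(w-\bar w)\,H(\bar y)\,ds>0\qquad\text{for every }\st\ne\bar\st.
\end{equation}

\paragraph{Influencing first.} Take $\bar\st=\st_F$. Since $w\le\bar w$, it suffices to have $H(\bar y)<0$ throughout.
\begin{itemize}
\item If $\alpha\le0$, this holds by \eqref{nonzero}. This covers $h\le0$ and $\lambda\le\lambda_0$.
\item If $\lambda<\lambda^*$, then $\kappa<0$. As $|\bar y-y_0|\le\tau$ and $|\bar y+y_0|\le2$, we have $H(\bar y)\le\kappa+2\tau$, which is negative for $\tau<|\kappa|/2$.
\end{itemize}

\paragraph{Influencing last.} The cases $\lambda>\lambda_0$ and $\lambda\ge\lambda^*$ both have $\alpha>0$. (In the second, $\alpha\ge\gamma y_0^2$, and $\alpha=0$ would be degenerate.) Take $\bar\st=\st_L$. Then $\bar w=1\le w$, and $\bar y$ solves $\bar y'=F(\bar y)$, $\bar y(0)=y_0$, so it does not depend on $M$ or $T$.

By \eqref{coef}, $\alpha>0$ forces $\lambda>0$. Thus the convex function $F$ has $F(0)=\alpha>0$ and $F(1-a)=-\lambda q<0$. It therefore has a single zero $r$ in the state space $[-a,1-a]$, with $r>0$ and $F'(r)<0$. So $\bar y(s)$ tends monotonically to $r$, and
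\[
H(r)=-rF'(r)>0.
\]
\begin{itemize}
\item If $\lambda\ge\lambda^*$, then $H(y_0)\ge0$. Since $H$ is concave, $H(\bar y(s))>0$ for all $s>0$, and \eqref{suff} follows.
\item For any $\lambda>\lambda_0$, fix $s_0$ such that $H(\bar y(s))>0$ for all $s\ge s_0$. The nondecreasing step function $w-1$ is a positive combination of indicators of intervals $[u,\sigma]$ with $0\le u<\sigma$. So it suffices that $\int_u^\sigma E\,H(\bar y)\,ds>0$ for each such $u$. This is clear for $u\ge s_0$. For $u<s_0$, the relation $(E\bar y)'=E\,H(\bar y)$ gives
\[
\int_u^\sigma E\,H(\bar y)\,ds=\bar y(\sigma)-E(u)\,\bar y(u).
\]
As $\sigma\to\infty$, we have $\bar y(\sigma)\to r>0$. Also $E(u)\to0$ uniformly in $u<s_0$, because $F'(\bar y(s))\to F'(r)<0$. Hence \eqref{suff} holds for all large $\sigma$.
\end{itemize}

\paragraph{The expansion.} Apply \eqref{id} with $\st=\st_F$ and $\bar\st=\st_L$. As $\tau\to0$, uniformly in $s$ and $\lambda$,
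\[
w-\bar w=W-1=kb\tau+O(\tau^2),\qquad E=1+O(\tau),\qquad H(\bar y)=\kappa+O(\tau),\qquad (y-\bar y)^2=O(\tau^2).
\]
Integrating over an interval of length $(1-b)\tau$ gives \eqref{exp}. \qed

\subsection{Proof of Proposition~\ref{prop}}

The arguments above for $\alpha\ge0\ge\gamma$, for $\alpha\le0\le\gamma$ and for \eqref{exp} apply unchanged. If $p,q>0$ and $\mu<1$, then $f(0)>0>f(1)$. So $f$ has a single zero $x_\infty$ in $[0,1]$, and it attracts $[0,1]$ uniformly. As $\tau\to\infty$, the final values of $\st_F$ and $\st_L$ tend to $x_\infty$ and $a$, and $x_\infty-a$ has the sign of $f(a)=\alpha$. \qed

\section{Conclusions and Future Work}\label{sec:conc}

For the mean-field equation of Model I, the identity \eqref{id} determines the optimal strategy in every regime considered in \cite{Saxena}. It does so for every horizon unless $p<q$, $h>0$ and $\lambda_0<\lambda<\lambda^*$. In that range the optimum is $\st_F$ for short horizons and $\st_L$ for long ones, and we have not determined it in between.

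Like the proofs in \cite{Saxena}, ours concern the O.D.E. We make no claim about exact optimality in the random process with $M$ individuals. There the drift of the mean acquires a variance term, and it would be interesting to find a version of \eqref{id} that controls it.

\end{document}
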